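# HOW OFTEN MUST THE SAMPLE SIZE DECREASE? OPTIMAL EXPONENTS OF SAMPLE AVERAGE APPROXIMATION FOR STRONGLY CONVEX MULTI-OBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a Pareto set can be recovered from $T$ simulation runs by sample average approximation methods, which evaluate each point on an initial segment of one common stream of scenarios. There are $q\ge2$ strongly convex objectives on a cube of fixed dimension $p\ge q$, and the sample functions have uniformly bounded derivatives of orders $1$ to $s+1$. We determine the best worst-case Hausdorff error, up to logarithmic factors, for every fixed limit on the number of times the sample size may *decrease*. When $s=1$ and $p>q$, no nondecreasing schedule, however adaptive, improves on the rate $T^{-1/(q+1)}$, whose exponent a fixed sample size already attains. In that setting, a single decrease raises the exponent from $1/3$ to $1/2$ for two objectives. With three or more objectives, order $\log\log T$ decreases are necessary and sufficient to reach the optimal rate $T^{-1/(q-1)}$ up to logarithmic factors.

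## 1 INTRODUCTION

When several conflicting performance measures are estimated by simulation, the budget must serve two purposes. Many designs have to be examined to describe the tradeoff, and many replications are needed to suppress the noise. We consider the problem

$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_q(x))=E[F(x,\xi)],\tag{1}$$

where $X=[-1,1]^p$ and one simulation run returns $F(x,\xi)=(f_1(x,\xi),\dots,f_q(x,\xi))$.

**Definition 1** A point $x\in X$ is *Pareto optimal* if no $x'\in X$ satisfies $F(x')\le F(x)$ componentwise and $F(x')\ne F(x)$. The set of these points is the *Pareto set* $S^*$.

Sample average approximation (SAA) fixes independent replications $\xi_1,\xi_2,\dots$ of $\xi$ and works with the averages $\hat f_{i,N}(x)=N^{-1}\sum_{l\le N}f_i(x,\xi_l)$. Kim and Ryu (2011) show that first-order Pareto solutions of the SAA problem approach those of (1), and they give a trust-region algorithm with a fixed $N$. In their experiments the best $N$ depends on the budget. They conclude by proposing to let $N$ grow, so that early iterations explore cheaply and later ones are accurate. To find out how much any such scheme can gain, we use the following model.

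**Definition 2** An *SAA method with budget $T$* makes evaluations $(x_1,N_1),(x_2,N_2),\dots$, where $x_t\in X$, the $N_t$ are positive integers, and $\sum_tN_t\le T$. Evaluation $t$ reveals $F(x_t,\xi_1),\dots,F(x_t,\xi_{N_t})$. The method then returns a nonempty compact set $\hat S\subset X$. All its choices are measurable functions of earlier observations and an independent random seed.

**Definition 3** A *reduction* is an index $t$ with $N_{t+1}<N_t$.

A method may choose sample sizes adaptively, revisit points, fit any surrogate, and return points it has never evaluated. Only simulation runs are charged. A sequence of SAA problems with growing nested samples makes no reduction.

Increasing schedules are known as retrospective approximation (Chen and Schmeiser 2001). For one objective, suitable increasing schedules attain the canonical Monte Carlo rate under regularity conditions (Pasupathy 2010). Cooper, Hunter, and Nagaraj (2020) use such schedules for bi-objective problems on integer lattices. For continuous multi-objective problems, Fliege and Xu (2011) and Li, Wang, and Chen (2026) study the SAA error as $N$ grows. Ondes and Hunter (2025) balance the number of points against the number of replications for space-filling designs with equal allocation. The cost of computing a whole solution path of strongly convex problems is studied by Bergou, Diouane, and Kungurtsev (2020) and by Dong, Grigas, and Gupta (2025). We know of no earlier lower bound that separates increasing schedules from general ones for this problem.

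Our main contribution is a lower bound for all SAA methods with at most $k$ reductions, on smooth strongly convex problems with $p\ge q$. We also give an algorithm that matches it up to logarithmic factors for each fixed $k$. The order of the sample sizes matters for the following reason. Resolving the fine features of $S^*$ takes many evaluations, which must therefore be cheap. They are useful only near $S^*$, and locating $S^*$ precisely enough takes expensive evaluations. Some expensive evaluations must thus precede the cheap ones, and this requirement can recur at several scales.

Several ingredients are borrowed. The algorithm combines the multilevel estimator for parametric integration of Heinrich and Sindambiwe (1999) with a subdivision scheme in the manner of Dellnitz, Schütze, and Hestermeyer (2005). Our exponent for unrestricted schedules has the form familiar from parametric integration. The lower bound follows the idea of pointer jumping (see Nisan and Wigderson 1993), and the $\log\log T$ threshold has an analogue in batched bandits (Perchet et al. 2016). Those two works limit the rounds of interaction, whereas our methods may adapt after every evaluation.

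Section 2 proves the lower bound. Section 3 describes and analyzes the algorithm. Section 4 compares sampling schemes, and Section 5 concludes.

## 2 LOWER BOUND FOR SAA METHODS

Fix integers $p\ge q\ge2$ and $s\ge1$, and constants $K\ge3$ and $0<\mu\le1/2$. Let $\mathscr P$ be the class of problems (1) with finite expectations such that

(i) for every scenario $z$, each $f_i(\cdot,z)$ is $s+1$ times continuously differentiable near $X$, and its partial derivatives of orders $1,\dots,s+1$ are at most $K$ in absolute value on $X$, and

(ii) each expected objective $f_i$ is $\mu$-strongly convex on $X$.

The symbol $C$ denotes a positive constant that depends only on $p,q,s,K,\mu$ and may change from line to line. For compact sets $A$ and $A'$, let $\mathbb D(A,A')=\max_{x\in A}\operatorname{dist}(x,A')$ and $\mathbb H(A,A')=\max\{\mathbb D(A,A'),\mathbb D(A',A)\}$. For integers $T\ge2$ and $k\ge0$, define

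$$R_k(T)=\inf\ \sup_{\mathscr P}\ E\,\mathbb H(\hat S,S^*),$$

where the infimum is over SAA methods with budget $T$ that always make at most $k$ reductions. Define $R_\infty(T)$ in the same way, without a limit on reductions.

Put $d=q-1$ and $r=\min\{2,p-d\}$. Thus $r=1$ if $p=q$, and $r=2$ if $p>q$. The exponents are

$$e_\infty=\min\Big\{\frac12,\frac sd\Big\},\qquad e_{-1}=0,\qquad e_j=\min\Big\{e_\infty,\ \frac{s(1+re_{j-1})}{d+r}\Big\}\quad(j\ge0).\tag{2}$$

By induction, $e_j$ is nondecreasing in $j$.

**Definition 4** A problem $P$ is *$\delta$-separated* from a problem $P'$ if there is a point $x^*\in X$ such that

(i) $x^*$ minimizes a convex combination of the objectives of $P$ that is $\frac12$-strongly convex, and

(ii) in $P'$, every $x\in X$ with $\|x-x^*\|\le\delta/2$ can be improved by at least $\delta^2/8$ in all objectives simultaneously.

In this case $x^*$ is Pareto optimal for $P$, and no point within distance $\delta/2$ of it is Pareto optimal for $P'$. Hence every $\hat S$ satisfies

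$$\mathbb H(\hat S,S^*_P)+\mathbb H(\hat S,S^*_{P'})\ge\delta/2.\tag{3}$$

### 2.1 A Family of Hard Problems

We build nested cells. The mean of the noise in a cell determines which of its subcells the Pareto set passes through. Every subcell carries noise of the same kind, so evaluating a subcell does not show whether it is the right one.

Write $x=(u,v,y)\in\mathbb R^d\times\mathbb R^r\times\mathbb R^{p-d-r}$. Let $a_1,\dots,a_d$ be the first $d$ unit vectors of $\mathbb R^p$, and let $a_q=-\sum_{i\le d}a_i$. If $\|u\|_\infty\le1/(2q)$, then $(u,0,0)$ is a convex combination of the $a_i$. The weights are $\lambda_q=(1-\sum_iu_i)/q\ge1/(2q)$ and $\lambda_i=u_i+\lambda_q$ for $i\le d$.

Take a depth $J\ge1$ and radii with $h_0=1/q$ and $0<h_{j+1}\le h_j/4$. Set $\delta_j=\alpha h_j^s$, where the constant $\alpha\in(0,1/8]$ is chosen in Proposition 1. For $j<J$, let

$$U_j=\Big\lfloor\frac{h_j}{8h_{j+1}}\Big\rfloor,\qquad V_j=\Big\lfloor\frac{\delta_j}{8h_{j+1}}\Big\rfloor,\qquad \Theta_j=\Big\{\frac{i}{4V_j}:i\in\mathbb Z,\ |i|\le2V_j\Big\}^r,$$

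with $\Theta_j=\{0\}$ if $V_j=0$. Call $\vartheta\in\Theta_j$ *central* if $\|\vartheta\|_\infty\le1/4$. At least a quarter of the elements of $\Theta_j$ are central. At the last level, let $\Theta_J=\{\pm\iota/2\}$, where $\iota$ is the first unit vector of $\mathbb R^r$.

A *cell* $Q$ of level $j$ has a center $(u_Q,v_Q)$ and consists of the $x\in X$ with $\|(u-u_Q,v-v_Q)\|_\infty<h_j$. Its *core* is defined in the same way with $h_j/2$. There is one cell of level $0$, centered at the origin. A cell $Q$ of level $j<J$ has one child for each label $(b,\vartheta)\in\{-U_j,\dots,U_j\}^d\times\Theta_j$, with center

$$(u_Q+2h_{j+1}b,\ \ v_Q+\delta_j\vartheta).$$

In the maximum norm, these centers are at least $2h_{j+1}$ apart and lie within $h_j/4$ of the center of $Q$. The children are therefore disjoint and lie in the core of $Q$.

Give each cell $Q$ of level $j$ a parameter $\theta_Q\in\Theta_j$. A scenario $\xi=(Z_Q)_Q$ consists of vectors $Z_Q\in\{-1,1\}^r$, with all coordinates independent and $EZ_Q=\theta_Q$. Fix a smooth function $\psi$ that has compact support in $(-1,1)^{d+r}$ and equals $1$ on $[-\frac12,\frac12]^{d+r}$. Define

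$$f_i(x,\xi)=\frac12\|x-a_i\|^2-\sum_{j=0}^J\ \sum_{Q\text{ of level }j}\delta_j\,\psi\Big(\frac{u-u_Q}{h_j},\frac{v-v_Q}{h_j}\Big)Z_Q^{\mathrm T}(v-v_Q).\tag{4}$$

Any labels $b_0,\dots,b_{J-1}$ determine a *path* $Q_0\supset\dots\supset Q_J$, in which $Q_{j+1}$ is the child of $Q_j$ with label $(b_j,\theta_{Q_j})$.

**Proposition 1** There is a choice of $\alpha$, depending only on $p,q,s$, such that

(a) every problem (4) belongs to $\mathscr P$, and its sample functions are $\frac12$-strongly convex, and

(b) for every path, the problem is $\delta_J$-separated from the one obtained by changing the sign of $\theta_{Q_J}$.

*Proof.* For $1\le n\le s+1$, the partial derivatives of order $n$ of a level-$j$ summand are bounded by $C_\psi\alpha h_j^{s+1-n}$, where $C_\psi$ depends only on $\psi$ and $s$. A point lies in at most one cell of each level, and $\sum_jh_j\le1$. So the first derivatives of the double sum are bounded by $C_\psi\alpha$.

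A point lies in the core of every cell containing it, except possibly the deepest. Each summand is affine on its core, so the derivatives of orders $2,\dots,s+1$ of the double sum are also bounded by $C_\psi\alpha$. With $\alpha=\min\{1/8,1/(2pC_\psi)\}$, the required derivatives of (4) are bounded by $3$, and its Hessian is at least $I/2$. This proves (a).

For (b), the definition of a path gives $v_{Q_J}=\sum_{j<J}\delta_j\theta_{Q_j}$. Put $v^*=v_{Q_J}+\delta_J\theta_{Q_J}$. On the core of $Q_J$,

$$f_i(x)=\tfrac12\|(u,0,y)-a_i\|^2+\tfrac12\|v-v^*\|^2+\text{constant}.\tag{5}$$

The point $x^*=(u_{Q_J},v^*,0)$ lies in this core. Since $\|u_{Q_J}\|_\infty<1/(2q)$, a convex combination of the gradients vanishes at $x^*$. This gives condition (i) of Definition 4.

After the sign change, (5) holds with $v'=v_{Q_J}-\delta_J\theta_{Q_J}$ in place of $v^*$, and $\|v^*-v'\|=\delta_J$. If $\|x-x^*\|\le\delta_J/2$, then both $x$ and $(u,v',y)$ lie in the core, because $\delta_J\le h_J/8$. Moving from the first point to the second lowers every objective by $\frac12\|v-v'\|^2\ge\delta_J^2/8$. □

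The next proposition says that $N$ replications raise the chance of guessing a central parameter by a factor of at most order $N$. This is also the price of an evaluation with sample size $N$.

**Proposition 2** Let $j<J$ and $N\ge1$, and let $\theta$ be uniform on $\Theta_j$. Suppose that $n\le N$ independent sign vectors with independent coordinates and mean $\theta$ are observed. For all observed values, each central $\vartheta$ has posterior probability at most

$$N\,(16h_{j+1}/\delta_j)^r.$$

*Proof.* Write $V=V_j$. We have $\max\{1,V\}\ge\delta_j/(16h_{j+1})$, so the claim is trivial if $V=0$. Otherwise the posterior factors over the coordinates. Consider one coordinate, whose likelihood is proportional to $L(\theta)=\prod_{l\le n}(1+\theta z_l)$.

Let $\vartheta$ be a grid point with $|\vartheta|\le1/4$, and let $\tau=i/(4V)$ for an integer $1\le i\le V/\sqrt N$. Both $\vartheta\pm\tau$ are grid points, and

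$$\frac{L(\vartheta+\tau)L(\vartheta-\tau)}{L(\vartheta)^2}=\prod_{l\le n}\Big(1-\frac{\tau^2}{(1+\vartheta z_l)^2}\Big)\ge\Big(1-\frac1{9N}\Big)^N\ge\frac89.$$

Hence $L(\vartheta+\tau)+L(\vartheta-\tau)\ge L(\vartheta)$. Summing over $i$ shows that the posterior probability of $\vartheta$ is at most $1/(1+\lfloor V/\sqrt N\rfloor)\le\sqrt N/V$. For $r\le2$ coordinates, the bound is $N^{r/2}V^{-r}\le NV^{-r}$. □

### 2.2 The Lower Bound

**Theorem 3** There is a constant $C$ such that, for all $T\ge2$ and $k\ge0$,

(a) $R_\infty(T)\ge C^{-1}T^{-e_\infty}$, and

(b) $R_k(T)\ge C^{-(k+1)}T^{-e_k}$.

*Proof.* Fix a method. In (4), draw the $\theta_Q$ independently and uniformly. It suffices to bound the error averaged over this draw. Draw $b_0,\dots,b_{J-1}$ uniformly and independently of everything else, and let $Q_0,\dots,Q_J$ be their path. The $b_j$ are used only in the analysis and do not affect the run. Since $2U_i+1\ge h_i/(8h_{i+1})$, any given value of $(b_0,\dots,b_j)$ has probability at most

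$$\pi_j=(8^{j+1}h_{j+1}/h_0)^d.$$

Let $W$ be the event that no evaluated point lies in $Q_J$. Change the signs of $\theta_{Q_J}$ and of all replications of $Z_{Q_J}$. This operation leaves the path unchanged and preserves the joint distribution. On $W$, it also leaves the run and its output unchanged. By Proposition 1(b) and (3),

$$E\,\mathbb H(\hat S,S^*)\ge P(W)\,\delta_J/4.\tag{6}$$

To prove (a), first take $J=1$ and $h_1=h_0(2T)^{-1/d}/8$. There are at most $T$ evaluations, and each lies in $Q_1$ with probability at most $\pi_0=1/(2T)$. Thus $P(W)\ge1/2$, and (6) gives a lower bound of order $T^{-s/d}$.

Next, consider instead $f_i(x,\xi)=\frac12\|x-a_i\|^2-\xi v_1$, where $\xi\in\{-1,1\}$ has mean $\tau$ or $-\tau$, and $\tau=1/(4\sqrt T)$. Both problems belong to $\mathscr P$. Equation (5) holds on all of $X$ with $v^*=\pm\tau\iota$, so they are $2\tau$-separated. The method uses only $\xi_1,\dots,\xi_T$, and the Kullback–Leibler divergence between the two laws of this sample is

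$$T\tau\log\frac{1+\tau}{1-\tau}\le3T\tau^2=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. By (3), the two expected errors sum to at least $\tau/2$. This gives a lower bound of order $T^{-1/2}$ and completes (a).

If $e_k=e_\infty$, then (b) follows from (a). We therefore assume $e_k<e_\infty$, so that

$$(d+r)e_j/s-re_{j-1}=1,\qquad j=0,\dots,k.\tag{7}$$

Take $J=k+1$ and $h_j=q^{-1}4^{-j}B^{-e_{j-1}/s}$, where $B\ge T$ is chosen below. Let $n_t(Q)$ be the largest sample size used at a point of $Q$ before time $t$, or zero if there is none. Let $A$ be the event that $\theta_{Q_0},\dots,\theta_{Q_{J-1}}$ are all central. Each $\theta_{Q_j}$ is uniform given the $b_i$ and the parameters of lower levels, so $P(A)\ge4^{-J}$. For $j<J$, define

$$E_j=\{\theta_{Q_j}\text{ is central, and for some }t,\ x_t\in Q_{j+1}\text{ and }n_t(Q_j)\le N_t\}.$$

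We claim that

$$A\subset W\cup E_0\cup\dots\cup E_{J-1}.\tag{8}$$

Suppose that $A$ occurs and none of the events on the right does. Let $t_j$ be the first time that a point of $Q_j$ is evaluated. These times exist, and $t_0\le\dots\le t_J$. Since $E_j$ fails, some time $t$ with $t_j\le t<t_{j+1}$ has $N_t>N_{t_{j+1}}$. Hence $[t_j,t_{j+1})$ contains a reduction. These $J$ intervals are disjoint, so there are at least $k+1$ reductions. This contradiction proves (8).

It remains to bound $P(E_j)$. Say that an evaluation $(x,N)$ *exposes* the first $N$ replications of $Z_Q$ for every cell $Q$ containing $x$. These signs determine the observed values. Let $\mathscr F_{t-1}$ be generated by the seed and the signs exposed before time $t$. After the method stops, put $N_t=0$ and let $x_t$ be a fixed point outside all cells. Then $(x_t,N_t)$ and all $n_t(Q)$ are $\mathscr F_{t-1}$-measurable.

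Given the seed and the parameters, the probability of any possible history is the product of the probabilities of its distinct exposed signs. So, given $\mathscr F_{t-1}$, the parameter $\theta_Q$ has the ordinary posterior based on $n_t(Q)$ replications, even though sampling is adaptive.

Condition on $\mathscr F_{t-1}$. The point $x_t$ lies in at most one cell $Q'$ of level $j+1$. Let $Q$ be its parent and $(b,\vartheta)$ its label. Time $t$ can witness $E_j$ only if $Q'$ exists, $\vartheta$ is central, and $n_t(Q)\le N_t$. These conditions are determined by $\mathscr F_{t-1}$. In addition, $\theta_Q$ must equal $\vartheta$, and $(b_0,\dots,b_j)$ must equal the labels leading to $Q'$. The $b_i$ are independent of the parameters and the history. By Proposition 2, the conditional probability is therefore at most $\pi_jN_t(16h_{j+1}/\delta_j)^r$. Summing over $t$ and using (7) gives

$$P(E_j)\le T\big(2^{j+1}B^{-e_j/s}\big)^d\big(16\alpha^{-1}q^s4^{sj}B^{e_{j-1}-e_j/s}\big)^r\le C_1^J\,\frac TB,$$

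where $C_1\ge1$ depends only on $p,q,s$.

Choose $B=(16C_1)^JT$. By (8), $P(W)\ge4^{-J}-J16^{-J}\ge4^{-J}/2$. Also $\delta_J=\alpha q^{-s}4^{-sJ}B^{-e_k}\ge C^{-J}T^{-e_k}$. Substituting both bounds in (6) proves (b). □

The exposed signs also determine every derivative of the sample functions at the evaluated point. The theorem therefore remains true when the simulation returns derivatives.

## 3 MULTI-OBJECTIVE ALGORITHM WITH FEW REDUCTIONS

The algorithm runs in $k+1$ phases. Each phase first follows the Pareto set into smaller regions with a constant sample size. It then corrects the models on successively larger regions with nondecreasing sample sizes.

### 3.1 Region Determination

The regions are closed dyadic cubes. The cube $X$ has level $0$, and each cube of level $\ell$ is divided into $2^p$ equal children of level $\ell+1$.

Let $\Delta$ be the unit simplex in $\mathbb R^q$, and let $\mathcal N_X(x)$ be the normal cone of $X$ at $x$. For vectors $g=(g_1,\dots,g_q)$, we use the standard residual (see, for example, Li, Wang, and Chen 2026)

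$$\chi(x;g)=\min\Big\{\Big\|\sum_i\lambda_ig_i+\zeta\Big\|:\lambda\in\Delta,\ \zeta\in\mathcal N_X(x)\Big\},\qquad\chi(x)=\chi(x;\nabla F(x)).$$

It is lower semicontinuous, and the triangle inequality gives

$$|\chi(x;g)-\chi(x;g')|\le\max_i\|g_i-g_i'\|.\tag{9}$$

**Proposition 4** For every problem in $\mathscr P$,

(a) $\chi=0$ on $S^*$, and $\operatorname{dist}(x,S^*)\le\chi(x)/\mu$ for all $x\in X$, and

(b) if $c\ge1$ and $h=2^{-\ell}\le w\le1$, then at most $Cc^ph^{-d}(w/h)^{p-d}$ cubes of level $\ell$ contain a point with $\chi(x)\le cw$.

*Proof.* Let $x(\lambda)$ be the minimizer of $f_\lambda=\sum_i\lambda_if_i$ on $X$. It is unique, and hence Pareto optimal. Conversely, every Pareto optimal point minimizes some $f_\lambda$, by the supporting hyperplane theorem for the convex set $F(X)+\mathbb R^q_+$. Thus $S^*=\{x(\lambda):\lambda\in\Delta\}$, and $\chi$ vanishes on $S^*$.

For $\zeta\in\mathcal N_X(x)$, strong convexity and the optimality of $x(\lambda)$ give

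$$\mu\|x-x(\lambda)\|^2\le(\nabla f_\lambda(x)+\zeta)^{\mathrm T}(x-x(\lambda)).$$

This proves (a). Taking $x=x(\lambda')$ and $\zeta=-\nabla f_{\lambda'}(x)$ gives $\|x(\lambda')-x(\lambda)\|\le C\|\lambda'-\lambda\|$. Since $\Delta$ has dimension $d$, the set $S^*$ is covered by $Cw^{-d}$ balls of radius $w$. By (a), the concentric balls of radius $(1+c/\mu)w$ cover $\{\chi\le cw\}$. Each of them meets at most $C(cw/h)^p$ cubes of level $\ell$. □

### 3.2 Polynomial Regression Model

Fix a finite design in $X$ on which no nonzero polynomial of degree at most $s$ vanishes, such as the equally spaced factorial design with $s+1$ levels. Scale it to each cube $Q$. Let $P_Qf$ be the least-squares polynomial of degree at most $s$ fitted to $f$ on this design. Put $D_X=P_X$, and put $D_Q=P_Q-P_{Q'}$ when $Q$ has parent $Q'$.

Let $\Lambda=\lceil\log_2T\rceil$. To *evaluate $Q$ with size $n$*, we evaluate the design points of $Q$ and of its parent, if any, with sample size $N=\Lambda^3n$. We then store the polynomials $D_Q\hat f_{i,N}$, replacing those previously stored for $Q$. The *model* $m_Q=(m_{Q,1},\dots,m_{Q,q})$ is the sum of the polynomials stored for $Q$ and its ancestors.

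**Proposition 5** There is a constant $C_0\ge1$ such that, for every problem in $\mathscr P$, the following holds with probability at least $1-1/T$. For every cube $Q$ of level $\ell\le\Lambda$, if the cubes from $X$ down to $Q$ were last evaluated with sizes $n_0,\dots,n_\ell\le T/\Lambda^3$, then

$$\max_i\max_{x\in Q}\|\nabla m_{Q,i}(x)-\nabla f_i(x)\|\le C_0\max\Big\{2^{-s\ell},\ \max_{0\le a\le\ell}\frac{2^{-sa}}{\sqrt{n_a}}\Big\}.\tag{10}$$

*Proof.* Let $f$ be a sample function, and expand it to degree $s$ about the center of $Q$. On $Q$, the remainder is bounded by $C2^{-(s+1)\ell}$ and its gradient by $C2^{-s\ell}$. The operator $P_Q$ reproduces the Taylor polynomial and is a fixed linear map after rescaling. Hence $\|\nabla(P_Qf-f)\|\le C2^{-s\ell}$ on $Q$, and taking expectations gives the same bound for $f_i$. Applying this to $Q$ and its parent gives $\|\nabla D_Qf\|\le C2^{-s\ell}$ on $Q$. For $Q=X$, the last bound uses the bound on $\nabla f$.

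By Hoeffding's inequality, an average of $N$ independent variables in $[-b,b]$ differs from its mean by more than $b\sqrt{2\log(2/\gamma)/N}$ with probability at most $\gamma$. Apply it to each partial derivative of $D_Qf_i(\cdot,\xi)$ at each design point of $Q$. Take a union bound over these, over $i$, over $N\le T$, and over the at most $2(2T)^p$ cubes of level at most $\Lambda$. A polynomial of degree at most $s$ is bounded on $Q$ by $C$ times its largest absolute value on the design. So, with probability at least $1-1/T$,

$$\max_Q\|\nabla D_Q(\hat f_{i,N}-f_i)\|\le C2^{-s\ell}\sqrt{\Lambda/N}$$

for all these $Q$, $i$ and $N$, where $\ell$ is the level of $Q$.

The exact differences along the chain from $X$ to $Q$ sum to $P_Qf_i$. There are at most $2\Lambda$ sampling errors, and the one at level $a$ is at most $C2^{-sa}/(\Lambda\sqrt{n_a})$. This proves (10). □

### 3.3 Algorithm Description

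Let $B=T/(C_*(k+1)\Lambda^4)$, where the constant $C_*\ge2$ is chosen in the proof of Theorem 7. If $B<1$, the algorithm returns $X$. Otherwise define, for $j\ge-1$,

$$\varepsilon_j=B^{-e_j},\qquad\rho_j=\varepsilon_j^{1/s},\qquad L_j=\lfloor\log_2(1/\rho_j)\rfloor.$$

For $j\ge0$, put $w_j=\varepsilon_{j-1}$ if $r=1$, and $w_j=\min\{\rho_j,\varepsilon_{j-1}\}$ if $r=2$. Let

$$\nu_j=\Big\lceil\frac{\varepsilon_{j-1}^2}{w_j^2}\Big\rceil,\qquad M_j(h)=h^{-d}\max\Big\{1,\frac{w_j}h\Big\}^{p-d},\qquad n_{j,\ell}=\max\Big\{\nu_j,\Big\lceil\frac B{M_j(2^{-\ell})}\Big\rceil\Big\}.$$

Phase $j$ searches a tube of width about $w_j$ around $S^*$, down to cubes of size about $\rho_j$. A cube $Q$ *passes at tolerance $\eta$* if $\chi(x;\nabla m_Q(x))\le\eta$ for some $x\in Q$.

**Initialization** Make $X$ the only active cube, and evaluate it with size $\nu_0$. Perform Steps 1 and 2 for $j=0,\dots,k$, and then Step 3.

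**Step 1 (subdivision)** The active cubes have level $\ell=L_{j-1}$. Discard those that do not pass at tolerance $C_0\max\{2^{-\ell},w_j\}$. If $\ell<L_j$, replace the remaining cubes by their children, evaluate the children with size $\nu_j$, increase $\ell$ by one, and repeat from the test.

**Step 2 (model correction)** For $\ell=L_j,L_j-1,\dots,0$, in this order, evaluate with size $n_{j,\ell}$ each cube of level $\ell$ that is active or is an ancestor of an active cube.

**Step 3 (output)** With $\eta=2^sC_0\varepsilon_k$, return
$$\hat S=\bigcup_{Q\text{ active}}\{x\in Q:\chi(x;\nabla m_Q(x))\le\eta\}.$$

If this set is empty, or if an evaluation would exceed the budget, the algorithm stops and returns $X$.

**Proposition 6** For all $j\ge0$ and $0\le\ell\le L_j$,

(a) $\nu_jM_j(2^{-\ell})\le2B$, and

(b) $2^{-s\ell}/\sqrt{n_{j,\ell}}\le w_{j+1}\le\varepsilon_j$.

*Proof.* By (2),

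$$\rho_j^{-d}\le B,\qquad\rho_j^{-(d+r)}\varepsilon_{j-1}^r\le B,\qquad B^{-1/2}\le\varepsilon_j.\tag{11}$$

Put $h=2^{-\ell}\in[\rho_j,1]$. The left side of (b) is at most $\phi(h)=h^s\sqrt{M_j(h)/B}$, and $w_{j+1}\le\varepsilon_j$ by definition.

Suppose that $r=1$. Then $p-d=1$ and $\nu_j=1$. By (11), $M_j(h)\le M_j(\rho_j)\le B$, which gives (a). The function $\phi$ is the maximum of two power functions, so its maximum on $[\rho_j,1]$ is attained at an endpoint. Both $\phi(\rho_j)$ and $\phi(1)=B^{-1/2}$ are at most $\varepsilon_j=w_{j+1}$.

Suppose that $r=2$. Then $M_j(h)=h^{-d}$ and $\nu_j\le2\max\{1,\varepsilon_{j-1}/\rho_j\}^2$, so (11) gives (a). Here $\phi(h)=h^{s-d/2}B^{-1/2}$. By (11) for $j+1$, this power function is at most $\varepsilon_{j+1}$ at both ends of $[\rho_{j+1},1]$, an interval containing $h$. Finally, $\varepsilon_{j+1}\le\min\{\rho_{j+1},\varepsilon_j\}=w_{j+1}$. □

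**Theorem 7** For all $T\ge2$ and $k\ge0$,

(a) the algorithm has budget $T$, makes at most $k$ reductions, and satisfies
$$\sup_{\mathscr P}E\,\mathbb H(\hat S,S^*)\le C\sqrt{k+1}\,(\log T)^2\,T^{-e_k},\quad\text{and}$$

(b) if $s=1$, $p>q$ and $k=0$, the same bound holds when Step 2 is omitted, so that the sample size is fixed.

*Proof.* Since $M_j$ is nonincreasing, $\nu_j\le n_{j,L_j}\le\dots\le n_{j,0}$. Reductions can therefore occur only between phases, and there are at most $k$ of them. The stopping rule enforces the budget. All sizes are at most $2B\le T/\Lambda^3$, and all levels are at most $\Lambda$.

Assume that $B\ge1$ and that the event of Proposition 5 occurs. We analyze the run without the stopping rule, and show that the rule is not triggered.

Consider a test at level $\ell$ in phase $j$. For levels $a\le L_{j-1}$, the term $2^{-sa}/\sqrt{n_a}$ in (10) is at most $w_j$. This follows from Proposition 6(b) if $j\ge1$, and from the definition of $\nu_0$ if $j=0$. For $a>L_{j-1}$, we have $2^{-sa}\le\varepsilon_{j-1}$ and $n_a=\nu_j$, so the term is again at most $w_j$. The gradient error is thus at most the tolerance of the test.

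By (9) and Proposition 4(a), no active cube that meets $S^*$ is discarded. The active cubes therefore always cover $S^*$. Also, every surviving cube contains a point with

$$\chi(x)\le2C_0\max\{2^{-\ell},w_j\}.$$

Each level-$\ell$ cube evaluated in Step 2 contains such a point too, since it contains a survivor of level $L_j\ge\ell$. By Proposition 4(b), there are at most $CM_j(2^{-\ell})$ cubes of either kind.

By Proposition 6(a), evaluating the children of the level-$\ell$ survivors costs at most $C\Lambda^3B$. Step 2 at level $\ell$ costs at most $C\Lambda^3M_j(2^{-\ell})n_{j,\ell}\le C\Lambda^3B$, and the initialization obeys the same bound. The total cost is at most $C_2(k+1)\Lambda^4B$, where $C_2$ does not depend on $C_*$. With $C_*=\max\{2,C_2\}$, it is at most $T$.

In Step 3, we have $2^{-sL_k}\le2^s\varepsilon_k$. By (10) and Proposition 6(b), the gradient error is at most $\eta$. Therefore

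$$S^*\subset\hat S\subset\{x:\chi(x)\le2\eta\},\tag{12}$$

and $\mathbb H(\hat S,S^*)\le2\eta/\mu$. The error never exceeds $2\sqrt p$, so its expectation is at most $CB^{-e_k}+2\sqrt p/T$. This bound also holds when $B<1$. Since $e_k\le1/2$, part (a) follows.

In case (b), $w_0=\rho_0=\varepsilon_0$. The gradient error is at most $\eta$ already at the end of Step 1, so (12) holds without Step 2. □

## 4 COMPARISON OF SAMPLING SCHEMES

Theorems 3 and 7 show that $R_k(T)=T^{-e_k+o(1)}$ for every fixed $k$. Table 1 lists some values computed from (2).

Table 1: Optimal exponent $e_k$ with at most $k$ reductions, for $p>q$.

| $s$ | $q$ | $k=0$ | $k=1$ | $k=2$ | unrestricted |
|---|---|---|---|---|---|
| 1 | 2 | 1/3 | 1/2 | 1/2 | 1/2 |
| 1 | 3 | 1/4 | 3/8 | 7/16 | 1/2 |
| 1 | 4 | 1/5 | 7/25 | 39/125 | 1/3 |
| 2 | 2 or 3 | 1/2 | 1/2 | 1/2 | 1/2 |
| 2 | 4 | 2/5 | 1/2 | 1/2 | 1/2 |
| 2 | 8 | 2/9 | 2/7 | 2/7 | 2/7 |

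In the first row, accuracy $\varepsilon$ requires order $\varepsilon^{-3}$ runs in the worst case under every nondecreasing schedule. One reduction lowers the cost to $\varepsilon^{-2}$, up to logarithmic factors.

Say that $k(T)$ reductions *suffice* if $R_{k(T)}(T)\le(\log T)^{O(1)}T^{-e_\infty}$ as $T\to\infty$. By Theorem 3(a), no schedule has a better exponent.

**Corollary 8** For the class $\mathscr P$, the following hold.

(a) Zero reductions suffice if and only if $\min\{p,q+1\}\le2s$.

(b) One reduction suffices if $q=2$ or $s\ge2$.

(c) If $s=1$ and $q\ge3$, put $k^*(T)=\log\log T/\log(1+d/r)$. Then $\lceil k^*(T)\rceil$ reductions suffice, and every sufficient sequence satisfies $\liminf k(T)/k^*(T)\ge1$.

*Proof.* A fixed $k$ suffices exactly when $e_k=e_\infty$. Since $s/(d+r)<s/d$, we have $e_0=e_\infty$ exactly when $d+r\le2s$. As $d+r=\min\{p,q+1\}$, this proves (a).

For (b), we may assume $e_0=s/(d+r)<e_\infty$. If $q=2$, this forces $s=1$ and $r=2$, and then $e_1=\min\{1/2,5/9\}=e_\infty$. Otherwise $s,d\ge2$, so $d(s-1)\ge r$. This inequality is equivalent to $s(1+re_0)/(d+r)\ge s/d$, and again $e_1=e_\infty$.

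For (c), put $\kappa=r/(d+r)$. Solving (2) gives $e_\infty=1/d$ and $e_k=(1-\kappa^{k+1})/d$. If $k=\lceil k^*(T)\rceil$, then $\kappa^k\log T\le1$, and Theorem 7 gives sufficiency. If $k\le(1-\gamma)k^*(T)$ along a subsequence, with $\gamma>0$ fixed, then $T^{e_\infty-e_k}\ge\exp(\kappa(\log T)^\gamma/d)$. This exceeds every power of $\log T$, while $C^{k+1}$ is at most a fixed power of $\log T$. Theorem 3(b) then rules out sufficiency. □

The lower bound also covers two common variants of Definition 2. Let $\Gamma$ be a fixed positive integer. If the sample size never falls below $1/\Gamma$ times its running maximum, we can replace it by that maximum. If stage $i$ uses a fresh sample of size $N^{(i)}$, and $N^{(1)}+\dots+N^{(i)}\le\Gamma N^{(i)}$ as under geometric growth, we can concatenate the samples. In both cases the method is simulated with budget $\Gamma T$ and no reduction, so its worst-case error is at least of order $T^{-e_0}$. Theorem 3(b) does not cover methods that draw a fresh small batch at every iteration, such as stochastic approximation.

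The separation persists when error is measured in objective values. Define

$$\mathbb G(\hat S)=\max\Big\{\max_{x^*\in S^*}\min_{x\in\hat S}\max_i\,[f_i(x)-f_i(x^*)],\ \ \max_{x\in\hat S}\max_{x'\in X}\min_i\,[f_i(x)-f_i(x')]\Big\}.$$

The first term measures coverage of the Pareto front. The second measures how strongly a returned point is dominated.

**Proposition 9** Over SAA methods with budget $T$ and at most $k$ reductions, the minimax value of $E\,\mathbb G(\hat S)$ on $\mathscr P$ lies between $C^{-(k+1)}T^{-2e_k}$ and $C(k+1)(\log T)^4T^{-2e_k}$.

*Proof.* Let $P$ be $\delta$-separated from $P'$, and suppose that $\mathbb G_P(\hat S)\le\delta^2/16$. Then some $x\in\hat S$ has $f_i(x)\le f_i(x^*)+\delta^2/16$ for all $i$. Strong convexity in Definition 4(i) gives $\|x-x^*\|\le\delta/2$, and hence $\mathbb G_{P'}(\hat S)\ge\delta^2/8$. Thus $\mathbb G_P(\hat S)+\mathbb G_{P'}(\hat S)\ge\delta^2/16$ for every $\hat S$. Using this in place of (3) in the proof of Theorem 3 gives the lower bound.

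When (12) holds, the first term of $\mathbb G$ is at most zero. For $x\in\hat S$, let $\lambda$ attain $\chi(x)$. For every $x'\in X$,

$$\min_i\,[f_i(x)-f_i(x')]\le f_\lambda(x)-f_\lambda(x')\le2\eta\|x-x'\|-\frac\mu2\|x-x'\|^2\le\frac{2\eta^2}\mu.$$

Since $\mathbb G\le C$ always, $E\,\mathbb G(\hat S)\le CB^{-2e_k}+C/T$, including when $B<1$. This gives the upper bound. □

## 5 CONCLUSION

For smooth strongly convex problems with $p\ge q$, we determined the optimal exponent of SAA under every limit on the number of sample size reductions. On this class, nondecreasing schedules, as proposed by Kim and Ryu (2011), can reach the unrestricted exponent exactly when $\min\{p,q+1\}\le2s$. When $s=1$ and $p>q$, they have the same worst-case exponent as a fixed sample size. One reduction suffices for two objectives or for $s\ge2$, and order $\log\log T$ reductions are necessary and sufficient in the remaining cases.

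The logarithmic gap between the bounds remains open. The algorithm also uses the parameters of the class, and its constants grow quickly with $p$, so it establishes what is attainable and is not offered as a practical solver. Building reductions into a trust-region method that adapts to unknown smoothness is a natural next step.
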